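# Product Assignment in Flexible Multilines: A Short Proof of Strong NP-Completeness with No Demand Splitting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note concerns the design of a single stage system of parallel lines in which no product may be divided among lines. Palekar and Raman (1993) proved that the associated decision problem is strongly NP-complete, even when opening a line costs nothing. We give a shorter proof of their theorem. After one parameter of their reduction is enlarged, the number of machines on every possible line is given by a simple exact formula, and both directions of the reduction follow by adding this formula over the lines. The same formula gives the theorem for every fixed nonnegative line cost and every fixed positive machine cost.

---

A plant must meet known demands for a set of products by opening lines and equipping each line with identical parallel machines. Changeovers take no time, but a line runs at the pace of its slowest product. Placing products together therefore saves lines and pools idle capacity, at the price of slowing down the faster products. The flexible multiline design problem asks for the grouping that minimizes the total cost of lines and machines.

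Raman and Palekar (1993) solve this problem in polynomial time when a product's demand can be shared among lines. Palekar and Raman (1993) show that it is strongly NP-complete when sharing is forbidden. Their proof, the only one that we know of, is a reduction from 3-PARTITION. Most of it is devoted to a lemma which keeps certain high-demand products on separate lines. We retain their source problem, processing times and cost threshold. Our contribution is a choice of machine capacity and demands under which the cost of every design can be written down directly, so that the lemma is no longer needed.

We state the model and prove the theorem in §1. The two proofs are compared in §2, and line costs are treated in §3. A summary is given in §4.

## 1 Introduction

We use the notation and the model of Palekar and Raman (1993).

- $\mathcal N$ = the set of products
- $p_i$ = the time needed for one unit of product $i$
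- $d_i$ = the number of units of product $i$ needed in a period
- $A$ = the time that one machine supplies in a period
- $F_1, F_2$ = the cost of one line and of one machine, respectively
- $\mathcal J_i$ = $\{j\in\mathcal N : p_j\ge p_i\}$

Here $p_i$, $d_i$ and $A$ are positive integers, and $F_1$ and $F_2$ are nonnegative integers. A line is named after its *pivot*, the product whose processing time sets its cycle time. Let $y_j$ indicate that the line with pivot $j$ is open, let $x_{ji}$ indicate that it makes product $i$, and let $n_j$ count its machines. The problem is

**FMD2**

$$\text{Minimize}\quad Z=\sum_{j\in\mathcal N}(F_1y_j+F_2n_j)$$

subject to, for all $i,j\in\mathcal N$,

$$\sum_{h\in\mathcal J_i}x_{hi}=1,\qquad p_j\sum_{h\in\mathcal N}d_hx_{jh}\le An_j,\qquad x_{ji}\le y_j,$$

$$x_{ji},y_j\in\{0,1\},\qquad n_j\ge 0\text{ and integer}.$$

It is convenient to work with partitions. A *design* is a partition of $\mathcal N$ into nonempty sets, called *lines*. The cycle time and the machine requirement of a line $L$ are

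$$\tau(L)=\max_{i\in L}p_i,\qquad n(L)=\left\lceil \frac{\tau(L)\sum_{i\in L}d_i}{A}\right\rceil, \tag{1}$$

and the design costs $\sum_L\bigl(F_1+F_2\,n(L)\bigr)$. Taking a slowest product of each line as its pivot turns a design into a feasible solution of equal cost. In the other direction, the nonempty sets $\{i : j\in\mathcal J_i,\ x_{ji}=1\}$ of a feasible solution form a design of no greater cost. The decision version of **FMD2** thus asks whether some design costs at most a given integer $Z_0$.

The only result that we quote is the strong NP-completeness of the following problem (Garey and Johnson 1979). That is, the problem is NP-complete even when its numbers are written in unary.

*3-PARTITION: Given positive integers $B,s_1,\dots,s_{3q}$ with $B/4<s_i<B/2$ and $\sum_i s_i=qB$, can the $s_i$ be divided into $q$ groups, each with sum $B$?*

**Theorem 1** (Palekar and Raman 1993). *The decision version of* **FMD2** *is strongly NP-complete, even for $F_1=0$ and any fixed $F_2>0$.*

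PROOF: A design is a certificate whose cost can be computed from (1) in polynomial time, so the problem is in NP.

Given an instance of 3-PARTITION, set $A=q^2B+1$ and create

- for each $j=1,\dots,q$, a *large* product with processing time $j$ and demand $A-B$;
- for each $i=1,\dots,3q$, a *small* product with processing time $1$ and demand $s_i$.

Let $K=1+2+\dots+q$ and $Z_0=F_2K$, so that the question is whether $K$ machines suffice. All these numbers are polynomially bounded in $q$ and $B$, so the construction takes polynomial time even in unary.

Consider any line $L$. Suppose that it has cycle time $\tau$, that it holds $k\ge0$ large products, and that its small products have total demand $s$. Call it *overloaded* if $s>kB$. Both $s$ and $kB$ lie between $0$ and $qB$, and $1\le\tau\le q$. Hence $|\tau(s-kB)|\le q^2B<A$, and (1) gives

$$n(L)=k\tau+\left\lceil\frac{\tau(s-kB)}{A}\right\rceil=
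\begin{cases}k\tau+1,&\text{if $L$ is overloaded,}\\ k\tau,&\text{otherwise.}\end{cases} \tag{2}$$

In any design, let $t_j\ge j$ be the cycle time of the line that holds large product $j$, and let $v$ be the number of overloaded lines. Adding (2) over the lines yields

$$\sum_L n(L)=t_1+t_2+\dots+t_q+v. \tag{3}$$

Therefore, *a design uses at most $K$ machines if and only if $t_j=j$ for every $j$ and $v=0$.*

If 3-PARTITION has a solution, putting its $j$th group on a line with large product $j$ gives such a design. Conversely, in such a design the large products lie on $q$ different lines, because their cycle times differ. Since $v=0$, each of these lines carries small demand at most $B$, and no other line carries any. The small demands total $qB$, so each of the $q$ lines carries exactly $B$. This solves 3-PARTITION. $\square$

Note that the argument uses only $A>q^2B$. Any larger polynomially bounded value serves equally well, in keeping with the modeling assumption of Palekar and Raman that $A$ is much larger than every processing time.

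## 2 Choice of the Available Time

Using auxiliary elements to cut a resource into slots of size $B$ is the familiar "enforcer" device of Garey and Johnson (1979), and making such elements very large is also standard. In the form used by Palekar and Raman (1993), the large products have demand $qB$ and the available time is $(q+1)B$. Their instance is therefore the one above with $A=(q+1)B$.

For that value of $A$, formula (2) fails. If $2\le j\le q$ and $2j\ge q+1$, then a line holding only the large products $j-1$ and $j$ needs

$$\left\lceil 2j-\frac{2j}{q+1}\right\rceil=2j-1$$

machines, exactly as many as the two products need on separate lines. A count of the machines used by the large products cannot exclude such a line. Their Lemma 1 accordingly takes three steps. It compares the given design with one in which the large products are separated. It then examines the cases of equality, which leave single products and consecutive pairs. Finally, it eliminates the pairs by distinguishing two possible machine counts and estimating the capacity left for the small products.

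When $A>q^2B$, the term $\tau(s-kB)/A$ in (2) is always greater than $-1$, so this tie cannot occur. None of the three steps is needed. Lines with no large product, with one, and with several are all covered by the same calculation.

## 3 Systems with Line Costs

Theorem 1 establishes the hardness of the general problem through the case $F_1=0$. A positive line cost rewards the merging of lines, but this reward can be offset by spacing the processing times more widely.

**Corollary 1.** *For any fixed integers $F_1\ge0$ and $F_2>0$, the decision version of* **FMD2** *is strongly NP-complete.*

PROOF: Fix an integer $c>F_1/F_2$. In the construction of Theorem 1, multiply all processing times by $c$ and take $A=cq^2B+1$. The large products again have demand $A-B$. Set $Z_0=qF_1+cKF_2$. All numbers remain polynomially bounded. Since $|\tau(s-kB)|\le cq^2B<A$, equations (2) and (3) continue to hold.

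A solution of 3-PARTITION gives a design with $q$ lines and $cK$ machines, which costs $Z_0$.

Conversely, take any design, and let $m$ be the number of large products with $t_j>cj$. Each of these has $t_j\ge cj+c$. The remaining $q-m$ large products run at distinct cycle times, so there are at least $q-m$ lines. By (3), the cost of the design satisfies

$$Z\ \ge\ (q-m)F_1+(cK+cm+v)F_2\ =\ Z_0+m(cF_2-F_1)+vF_2.$$

Thus $Z\le Z_0$ forces $m=v=0$. The large products then lie on different lines and no line is overloaded, which yields a solution of 3-PARTITION as before. $\square$

## 4 Conclusion

We have given a short proof that multiline design without demand splitting is strongly NP-complete. It rests on one identity. In the instances constructed, the number of machines in any design is the sum of the cycle times of the large products plus the number of overloaded lines. The first term is smallest when each large product sets the pace of its own line, and the second can then vanish exactly when 3-PARTITION has a solution. After rescaling, the identity also covers every fixed nonnegative line cost and positive machine cost.
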